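# AMORTIZATION WITHOUT PRETRAINING: NEAR MINIMAX SWITCHING REGRET FOR OBLIVIOUS LOW RANK BANDIT LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that reduces polarization by choosing among $K$ network interventions must keep searching as private opinions move. Recent work shortens this search by supplying a low dimensional opinion subspace before deployment. We determine how much that knowledge is worth, through a theorem about adversarial bandits. Suppose the $T\times K$ matrix of bounded losses is fixed in advance and has rank at most $d$, but is otherwise arbitrary. For every $\varepsilon>0$, a policy given $d$, $S$ and $T$ and no arm features has regret $O_\varepsilon\big((d\log T)^{O(1)}\sqrt{(S+K^{1+\varepsilon})T}\big)$ against every schedule with $S$ segments. Without the rank condition the rate is $\sqrt{SKT}$. With unit Gaussian noise, a lower bound of $\Omega(\sqrt{(S+K)T})$ holds at rank two, inside the Friedkin-Johnsen model. At fixed rank, and up to polylogarithmic factors, knowing the subspace therefore stops improving worst case regret once $S\ge K^{1+\varepsilon}$. The result is statistical: the policy takes exponential time and the polylogarithmic exponent is large.

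## 1 INTRODUCTION

In the Friedkin-Johnsen (FJ) model (Friedkin & Johnsen, 1990), a platform can lower polarization and disagreement by changing the weights of social ties (Musco et al., 2018). Cinus et al. (2026) made this a bandit problem in which opinions are hidden and each intervention returns one noisy number. Anonymous (2027) considered opinions that drift within a shared low dimensional subspace, and asked when preparation before deployment can replace online search. Their drift guarantees use a supplied spectral basis containing the subspace. Their streaming lower bound concerns learners that ignore the graph and forget everything between episodes.

This leaves open whether a learner that remembers needs any preparation. Two obstacles arise. First, an arm can become optimal through a direction that no previously sampled arm reveals. Uniform exploration would expose it, but is too expensive for $\sqrt T$ regret. Precise measurements are affordable only on arms that are currently good, and that set keeps changing. Second, when opinions change arbitrarily, past losses do not predict future ones, and each loss vector is observed in a single coordinate.

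We overcome both obstacles using only the rank of the loss matrix and the fact that it is fixed in advance. The main tool is a *monitor*, which reconstructs the cumulative losses of a given list of arms from a few probes inside the list.

- For oblivious losses of rank at most $d$, we prove switching regret $O_\varepsilon((d\log T)^{O(1)}\sqrt{(S+K^{1+\varepsilon})T})$, given $d$, $S$ and $T$ (Theorem 1). No stationarity, variation budget, diversity, incoherence or eigenvalue condition is used.
- For FJ opinions in a subspace of fixed dimension, this locates the worst case amortization boundary between $S\approx K$ and $S\approx K^{1+\varepsilon}$, up to polylogarithmic factors (Corollary 1 and Proposition 1).
- On an oblivious stream of lists, a monitor with $O_\varepsilon((d\log T)^2)$ probes fails only about $K^{1+\varepsilon}$ times, up to factors polynomial in $d$, $\log T$ and the range of the monitored values (Theorem 2).

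## 2 Related work

**Tracking in adversarial bandits.** The optimal regret against $S$ segments is $\sqrt{SKT}$ up to logarithms (Auer et al., 2002). Sparse losses do not remove the product $SK$ (Zheng et al., 2019). Hazan et al. (2016) exploit unknown low rank losses under full information and against a fixed comparator. We know of no earlier bound that separates $S$ from $K$ for arbitrary low rank losses under bandit feedback.

**Shared representations.** Yang et al. (2022) and Qin et al. (2022) study stochastic linear bandit tasks with a common subspace, on balls or ellipsoids. The closest work is Duong et al. (2024), who remove task diversity by running exponential weights over subspaces; see also Duong et al. (2026). That bound needs announced tasks, ellipsoidal arm sets and parameters bounded away from zero, and has a term of order $T^{2/3}$ in the total horizon. Khosravi & Huo (2026) allow a changing subspace, use isotropic probes and an excitation condition, and also pay $T^{2/3}$. Jain & Pal (2023) treat finitely many arms with stationary users served in parallel, under incoherence.

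**Techniques.** We use barycentric spanners (Awerbuch & Kleinberg, 2008), weighted majority (Littlestone & Warmuth, 1994) and fixed share (Herbster & Warmuth, 1998). Our certificates adapt the experts of Ben-David et al. (2009), which are indexed by a few corrections. Abstention and recursion on random rows follow the spirit of Li et al. (2008) and Cohen et al. (2015). Dyadic intervals are standard (Daniely et al., 2015), and improving a learner across time scales appears in Peng & Zhang (2023).

## 3 Problem formulation and structure

### 3.1 The Friedkin-Johnsen model

Intervention $a\in[K]$ produces a graph on $V$ with Laplacian $L_a$. For innate opinions $s_t\perp\mathbf 1$ with $\|s_t\|^2=|V|$, its polarization-disagreement index is $s_t^\top X_as_t$, where $X_a=(I+L_a)^{-1}$. Suppose all $s_t$ lie in an unknown subspace of dimension $r$. The index is linear in $s_ts_t^\top$, so the matrix of indices over rounds and interventions has rank at most $r(r+1)/2$.

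### 3.2 Online deployment

More generally, let $K\ge2$ and let $\mu_t(a)\in[0,1]$ form a $T\times K$ matrix of rank at most $d$. It is *oblivious*, meaning fixed before play. In round $t$ the learner chooses $a_t$ and observes $y_t=\mu_t(a_t)+\zeta_t$. The $\zeta_t$ are independent $\mathcal N(0,\sigma^2)$ with $0\le\sigma\le1$. Define

$$\mathrm{Regret}_T(S)=\mathbb E\sum_t\mu_t(a_t)-\min_{a^\star_{1:T}}\sum_t\mu_t(a_t^\star),$$

where the minimum is over schedules with at most $S$ constant segments.

### 3.3 Structural properties

Padding with zero losses, we take $T\ge4$ to be a power of four. We may assume $d\le K<T$, since our bound is trivial for $K\ge T$. Put

$$p=d+1,\qquad q=\lceil100\,p\ln T\rceil,\qquad \mathcal G=\{v\in T^{-4}\mathbb Z^p:\|v\|_\infty\le T\}.$$

A vector is *covered* by a set if it is a linear combination of at most $p$ members, with coefficients in $[-2,2]$.

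**Lemma 1 (Hidden features).**

(i) There are $u_1,\dots,u_K\in\mathcal G\cap[-1,1]^p$ with the following property. For every $x\in\mathrm{span}(\mathbf 1,\mu_1,\dots,\mu_T)$ with $\|x\|_\infty\le T$, some $v\in\mathcal G$ satisfies $\max_i|x_i-\langle u_i,v\rangle|\le1/4$.

(ii) A sequence in $\mathcal G$ in which no vector is covered by its predecessors has length at most $q^2$.

## 4 Switching regret and the amortization boundary

### 4.1 Regret without a supplied subspace

**Theorem 1 (Low rank tracking).** For every $\varepsilon\in(0,1]$ there are a constant $C_\varepsilon$ and a policy, given $K,T,d,S$, such that every oblivious loss matrix of rank at most $d$ in §3.2 satisfies

$$\mathrm{Regret}_T(S)\le C_\varepsilon\,(d\log T)^{C}\sqrt{(S+K^{1+\varepsilon})\,T}.$$

The exponent $C$ is absolute. The proof gives $C=66$, which we have not optimized.

**Corollary 1 (Opinion dynamics).** Let the opinions be fixed in advance and span at most $r$ dimensions, with $r$ known. Suppose all indices lie in a known interval of length $\Delta\ge\sigma$. Up to a factor $O_\varepsilon((r\log T)^{O(1)})$, a policy that reads neither the graph nor the subspace achieves:

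(i) regret $\Delta\sqrt{(S+K^{1+\varepsilon})T}$ against $S$ segments, for given $S$;

(ii) regret $\Delta^{2/3}\mathcal B^{1/3}T^{2/3}+\Delta\sqrt{K^{1+\varepsilon}T}$ against the per round optimum, given $\mathcal B\ge\sum_t\|s_{t+1}s_{t+1}^\top-s_ts_t^\top\|_F$.

### 4.2 The boundary

The classical lower bounds of Auer et al. (2002) embed in the FJ model.

**Proposition 1 (Both terms are needed).** Let $\sigma=1$ and $T\ge\max(S,K)$. There are known graphs on $2K$ nodes, with pools of $K$ single edge interventions and $\Delta=1$, on which every policy has worst case regret:

(i) $\Omega(\sqrt{KT})$, for constant opinions in an unknown line;

(ii) $\Omega(\sqrt{ST})$, for opinions in a known plane that are constant on $S$ announced segments.

A learner given the subspace faces a linear bandit with known features. Standard exponential weights with fixed share then give $O(r\Delta\sqrt{ST\log(KT)})$ (Bubeck et al., 2012; Herbster & Warmuth, 1998). Fix $r\ge2$ and ignore polylogarithmic factors. In the worst case over pools of size $K$, that knowledge saves a factor of at least $\sqrt{K/S}$ when $S\le K$. It saves nothing when $S\ge K^{1+\varepsilon}$.

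### 4.3 Monitoring changing lists

Fix a universe $\Omega$ of $N\le T$ arms with hidden features $u_i\in\mathcal G\cap[-1,1]^p$. A *call* has a list $A\subseteq\Omega$, a length $\bar t\le T$, and a hidden path $v(0)=0,v(1),\dots,v(\bar t)$ in $\mathcal G$. The values $x_i(t)=\langle u_i,v(t)\rangle$ change by at most $2$ per unit of time. The length is revealed when it is reached.

A monitor sees $A$ and places numbered probes on arms of $A$ at time zero. Until it is lifted, a probe on $i$ returns readings within $1$ of $x_i(t)$, starting from $0$. The monitor outputs causal estimates $\hat x_i(t)$ for all $i\in A$ up to a halting time $t^\star\le\bar t$. Probes may stay in place after $t^\star$. At the end, the monitor may *flag* the call.

An arm is *wrong* if $|\hat x_i(t)-x_i(t)|>\alpha$ for some $t\le t^\star$. A stream of at most $T$ calls is *oblivious* if its lists, lengths and paths, and the potential readings of every probe on every arm, are independent of the monitor's randomness.

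**Theorem 2 (Monitor).** For each integer $h\ge0$ there are positive integers $m=O_h(q^2)$ and $\alpha=O_h(q^4)$ with the following property. For every integer $b\ge2$ and every $\Lambda\ge4\alpha$, some monitor $\mathsf M_h$ with $m$ probes handles lists of size at most $qb^h$ and satisfies:

(a) Each estimate is a linear combination of the readings of probes, called *anchors*, that stay until $t^\star$. The coefficients are fixed at time zero and have $\ell_1$ norm at most $2p$.

(b) A probed arm has $|x_i(t)|\le6p\Lambda$ up to and including the time its probe is lifted.

(c) If $t^\star<\bar t$, some $i\in A$ has $|x_i(t^\star)|\ge\Lambda-1$.

(d) On an oblivious stream, the expected number of flagged calls is at most $G_hN$, where $G_h=O_h(q^9b^4\Lambda)$. So is the expected total number of wrong arms in unflagged calls.

Part (d) counts wrong arms, and not only calls containing one. The induction needs this stronger count.

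## 5 Method

Each component below has its own probes and randomness. It runs to its own stopping time, whatever later components do, so information flows in one direction only. For $\mathsf M_h$ put $n=\min(qb^h,N)$. A *random probe* lands on each listed arm with probability $1/n$ and is otherwise unused.

### 5.1 The base decoder

The decoder keeps a set of candidate feature tables, initially $(\mathcal G\cap[-1,1]^p)^\Omega$. In each call it builds a set $B\subseteq A$ greedily. While some listed arm is not covered by $B$ in more than half of the tables, that arm is added.

Each table that covers $i$ gives a coefficient vector in $\mathbb R^B$ expressing the feature of $i$. Let $c_i$ be the average of these vectors. The decoder probes $B$, obtains readings $y_B(t)$ and predicts

$$\bar x_i(t)=\langle c_i,y_B(t)\rangle.$$

It stops at $t_0$, the first time that $\|y_B\|_\infty\ge\Lambda$ or the call ends.

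The decoder also places a random probe, say on $i$. The probe is lifted at $t_0$, or earlier at a *mismatch*, meaning a reading more than $4p$ away from $\bar x_i$. After a mismatch, it deletes each covering table whose own prediction was then more than $3p$ away from the reading. Arm $i$ begins a new *life* from the next call.

### 5.2 Certificates

Random probes find an isolated error only once in $n$ calls. To use such rare events, we guess the hidden vector at a few past moments and treat the decoder's predictions at those moments as data for every listed arm.

A *certificate* $\Gamma$ is a set of triples $(c,t,v)\in[T]\times\{0,\dots,T\}\times\mathcal G$. Consider an arm $i$ in the current call. A triple *applies* to $i$ if $c$ is an earlier call that listed $i$ in its present life, and $t$ is at most the $t_0$ of that call. Let $P_i$ be the set of $u\in[-1,1]^p$ such that

$$|\langle u,v\rangle-\bar x_i^{(c)}(t)|\le5p\quad\text{for every triple that applies to }i.$$

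For $z=(v,y)\in\mathbb R^p\times\mathbb R^B$, define the seminorm

$$\|z\|_i=\sup_{u\in P_i}|\langle u,v\rangle-\langle c_i,y\rangle|,$$

with value zero if $P_i$ is empty. Call $i$ *unsafe for $z$* if $\|z\|_i>25p^2$.

Put $\delta=1/(3q^2bh)$. Let $\mathcal Z$ consist of those $z$ with $\|v\|_\infty\le T$ and $\|y\|_\infty\le2\Lambda$ for which at most $\delta n$ listed arms are unsafe. Choose from $\mathcal Z$ a basis of its span whose volume exceeds half the supremum. The *shortlist* of $\Gamma$ is the set of listed arms that are unsafe for some basis vector. It is determined at time zero.

### 5.3 The recursive monitor

$\mathsf M_0$ probes its whole list and outputs the readings. It halts and lifts its probes when a reading reaches $\Lambda$ in absolute value. It never flags, and has $\alpha=1$.

For $h\ge1$, let $\alpha'$ be the accuracy of $\mathsf M_{h-1}$ and put

$$\rho=\frac1{2b},\qquad w_j=qb^{h-j+1},\qquad \tau_j=q^4+j(2\alpha'+2),\qquad\alpha=\tau_h.$$

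$\mathsf M_h$ runs a base decoder and $h$ stages. Stage $j$ produces a shortlist $A_j$ and a time $t_j\le t_{j-1}$. Arms in $A\setminus(A_1\cup\dots\cup A_{j-1})$ are *remaining* at stage $j$.

**Filter.** Before the stream, include each arm in $\Omega_j$ independently with probability $\rho$. A private copy of $\mathsf M_{h-1}$ on $\Omega_j$ receives the list $A\cap\Omega_j$ and length $t_{j-1}$, and halts at $t_j$. It *reports* a remaining arm if its estimate differs from $\bar x_i$ by more than $\tau_{j-1}+\alpha'$ at some time up to $t_j$. The stage flags the call if the copy flags it or reports at least $\rho w_j$ arms. If $|A\cap\Omega_j|>qb^{h-1}$, the stage instead skips the copy, flags the call and sets $t_j=t_{j-1}$.

**Learner.** Certificates start with weights $\frac12e^{-q|\Gamma|}$. At time zero, draw one in proportion to its weight and let $A_j$ be its shortlist. Independently place a random probe. Lift it at $t_j$, or as soon as its reading differs from $\bar x_i$ by more than $\tau_j-1$. Suppose this deviation occurs, the arm is remaining, and no stage up to $j$ flags the call. Then halve the weight of every certificate whose shortlist omitted the arm.

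The filter keeps calls with many errors from dominating what the learner sees.

**Output.** A last copy of $\mathsf M_{h-1}$, on the whole universe, receives the list $A_1\cup\dots\cup A_h$ and length $t_h$. Its halting time is $t^\star$. Output its estimates on that list and $\bar x_i$ elsewhere. Flag if it or any stage flags.

### 5.4 From monitors to a tracking policy

Take $h=\lceil4/\varepsilon\rceil$ and $b=\lceil K^{1/h}\rceil$, with $m,\alpha$ from Theorem 2. These do not depend on $\Lambda$. Define, in order,

$$E=q^2+1,\quad M=Em+2,\quad Z=1920p^3mE,\quad H=64Z^2q^3,$$

$$\theta=8H(\alpha+1),\quad\Theta=q\theta,\quad\Lambda=12p\Theta,\quad\lambda=Z\Theta/H.$$

Theorem 1 is trivial if $M$ or $S+K^{1+\varepsilon}$ exceeds $T$. Otherwise let $W=4^{k_0}$ be the largest power of four at most $T/(S+K^{1+\varepsilon})$. Put $\nu=C_0M\sqrt W\ln^2T$, for a large absolute constant $C_0$.

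**Levels and slots.** Level $k\in\{k_0,\dots,2k_0\}$ divides time into aligned blocks of length $2^k$ and recommends arms $a_t^{(k)}$. Level $k_0$ recommends any fixed arm. Each higher level uses $a_t^{(k-1)}$ as its *reference* and has $M$ slots. One holds the reference, one holds a *proposal*, and the others hold the probes of $E$ independent copies of $\mathsf M_h$. An idle slot holds the reference.

After the slot contents and recommendations for a round are chosen, the round is assigned to each slot of level $k>k_0$ with probability

$$\gamma_k=2^k/(4MW),$$

and that slot's arm is played. These probabilities sum to at most $1/2$. An unassigned round plays $a_t^{(2k_0)}$, and its observation is discarded.

The estimated loss $\hat\mu_t(s)$ of slot $s$ is $y_t/\gamma_k$ if the round is assigned to $s$, and zero otherwise. Level $k$ draws $a_t^{(k)}$ from fixed share over its slots, with mixing $1/T$ and learning rate $\eta=1/(20M\sqrt{W\ln T})$.

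The *gain* of arm $i$ in round $t$ is $(\mu_t(a_t^{(k-1)})-\mu_t(i))/\nu$. The *measured gain* of a slot is the same expression formed from estimated losses. A probe's reading is its measured gain accumulated since its call began.

**Epochs.** A block has at most $E$ epochs. Epoch $e$ calls monitor copy $e$, with length equal to the rest of the block, and ends when that copy halts. The first list is $[K]$. Let $\hat g_i$ be the sum of the monitor estimates for $i$ since the block began. At the end of an epoch, arms with $\hat g_i<-2\Theta$ are removed from the list. Copies keep their learned state between blocks.

**Steps and proposals.** A step ends when its epoch ends, or when some listed $\hat g_i$ has moved by at least $\lambda$ since the step began. In each block, run Hedge afresh on the increments of $\hat g$ over steps, tuned for $H$ steps and range $[-2\lambda,2\lambda]$. Its experts are the $K$ arms and the reference. A removed arm acts as the reference and has increment zero.

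Each round's proposal is drawn from the current Hedge distribution. The proposal slot becomes idle for the rest of the block after $H$ steps, after $E$ epochs, or once its measured gain in the block is below $-\Theta$.

## 6 Conclusion

For oblivious losses of fixed rank, the costs of switching and of searching a large pool almost add. In the FJ model, this limits the statistical value of a pretrained opinion subspace to deployments with fewer than about $K^{1+\varepsilon}$ segments. Whether an efficient policy can achieve the same bound remains open.

## A NOTATION AND BACKGROUND FACTS

$C$ denotes an absolute constant, and $O_h$ hides a factor depending only on $h$. We use three standard facts (see Cesa-Bianchi & Lugosi, 2006, for the first two).

**Hedge.** With $k$ experts and gains in an interval of length $R$, Hedge tuned for $H$ steps has regret at most $R\sqrt{H\ln k}$ on every sequence of at most $H$ steps.

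**Fixed share.** After each exponential update, mix in the uniform distribution on the $M$ slots with weight $1/T$. If $\eta\|\hat\mu_t\|_\infty\le1$, the resulting distributions $\pi_t$ satisfy, for every interval $I$ and slot $s$,

$$\sum_{t\in I}\big(\langle\pi_t,\hat\mu_t\rangle-\hat\mu_t(s)\big)\le\frac{\ln(MT)+2}{\eta}+\eta\sum_{t\in I}\|\hat\mu_t\|_\infty^2.\tag{1}$$

**Bernstein's inequality.** Suppose $\ell$ martingale differences have conditional absolute $j$th moments at most $j!\,C^j\gamma^{1-j}$ for $j\ge2$. With probability at least $1-T^{-10}$, their sum is $O(\sqrt{\ell\ln T/\gamma}+\ln T/\gamma)$.

## B Full proofs and technical derivations

**Proof of Lemma 1.** (i) Write the span as the column space of a matrix with independent columns, and select a square submatrix of maximal absolute determinant. By Cramer's rule, each row is a combination of the selected rows with coefficients in $[-1,1]$. These coefficients define $u_i$, and the selected coordinates of $x$ define $v$. Pad with zeros and round to $\mathcal G$. The error is at most $p(T+1)T^{-4}\le1/4$.

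(ii) Maintain a linearly independent subset of the vectors seen. A new vector either increases its dimension, or has a coefficient exceeding $2$ in absolute value. In the second case, an exchange doubles the volume. After scaling by $T^4$, volumes lie between $1$ and $T^{6p}$. The length is therefore at most $p(1+6p\log_2T)\le q^2$. ■

### B.1 The base decoder

Condition on the oblivious stream, and assume $N\ge1$. A listed arm is *off* in a call if $|x_i(t)-\bar x_i(t)|>5p$ for some $t\le t_0$.

**Lemma 2.** Always $|B|\le2q^2$, and there are at most $N':=21q\Lambda N$ lives. With probability at least $1-T^{-3}$, every life is off in at most $nq$ calls.

*Proof.* By Lemma 1(ii), each table sees at most $q^2$ uncovered additions to $B$. Each addition is uncovered in more than half of the tables, so $|B|\le2q^2$.

When the true table covers an arm, its prediction is within $2p+1\le3p$ of the reading. It is therefore never deleted.

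Readings move by at most $4$ per unit of time, so $\|y_B\|_\infty\le2\Lambda$ up to $t_0$. All predictions thus have magnitude at most $4p\Lambda$. At a mismatch, the reading has magnitude at most $4p\Lambda+4p+4\le6p\Lambda$. The discrepancies of the covering tables are then at most $10p\Lambda$ in magnitude, and their average magnitude exceeds $4p$. At least a fraction $1/(10\Lambda)$ of them exceed $3p$.

A mismatch therefore deletes at least a fraction $1/(20\Lambda)$ of all tables. There are initially at most $e^{qN}$ tables, so there are at most $20q\Lambda N$ mismatches.

Whether an arm is off does not depend on the current random probe. Each call in which it is off ends its life with probability $1/n$. A life survives $nq$ such calls with probability at most $e^{-q}$. Take a union bound over the at most $T^2$ pairs of an arm and a starting call. ■

### B.2 A short certificate catches most errors

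A *mark* is a call, a listed arm $i$, and a time $t\le t_0$ with $|x_i(t)-\bar x_i(t)|>q^4$. A certificate *misses* the mark if its shortlist in that call omits $i$.

**Lemma 3.** Every shortlist has size at most $n/(bh)$. Fix a run of the decoder in which every life is off in at most $nq$ calls. Let $\mathcal M$ be a set of marks with at most $w\ge1$ in each call. Some certificate satisfies

$$nq|\Gamma|+\#\{\text{marks missed}\}\le\frac{|\mathcal M|}{4b}+7000\,h^2q^8b^3\Lambda Nw.\tag{2}$$

*Proof.* The chosen basis has at most $p+|B|\le3q^2$ members, each with at most $\delta n$ unsafe arms. This gives the size bound. Every $z\in\mathcal Z$ has coefficients in $[-2,2]$ in this basis. Hence, for listed arms outside the shortlist,

$$\|z\|_i\le2\cdot3q^2\cdot25p^2\le q^4\qquad(z\in\mathcal Z).\tag{3}$$

Put $\kappa=\delta/(12b)$ and $\beta=\kappa/(nqw)$. For each mark, independently with probability $\beta$, put its call, its time $t$ and the true vector $v(t)$ into $\Gamma$. Then $\mathbb E[nq|\Gamma|]\le\kappa|\mathcal M|$.

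Call a life *corrupted* if it is off in a call that contributes to $\Gamma$. This has probability at most $nqw\beta=\kappa$. An uncorrupted life has $u_i\in P_i$.

Fix a mark with time $t$, and set $z=(v(t),y_B(t))$. Call a listed arm *new* for this mark if $v(t)$ is not covered by the vectors of the triples that apply to the arm. Suppose arm $i$ is not corrupted, not off and not new. For $u\in P_i$ and each vector $v'$ that applies, $|\langle u-u_i,v'\rangle|\le10p$. Therefore

$$|\langle u,v(t)\rangle-\bar x_i(t)|\le2p\cdot10p+5p\le25p^2,$$

and $i$ is not unsafe for $z$.

If the marked arm is uncorrupted, its error is at most its seminorm of $z$. By (3), the mark can then be missed only if $z\notin\mathcal Z$. Markov's inequality gives

$$\Pr[\text{mark missed}]\le\kappa+\frac{\kappa n+\#\{\text{off arms}\}+\mathbb E\#\{\text{new arms}\}}{\delta n}.\tag{4}$$

Summed over marks, the off arms number at most $wN'nq$.

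For new arms, fix a life and process in order the calls that list it. Let $k_c\le w$ count the marks of call $c$ for which it is new. Given the earlier choices, one of these marks enters $\Gamma$ with probability at least $\beta k_c/2$. By Lemma 1(ii), this happens in at most $q^2$ calls. Hence $\mathbb E\sum_ck_c\le2q^2/\beta$.

Summing (4) over marks, and this last bound over lives, shows that the expected left side of (2) is at most

$$\frac{3\kappa}{\delta}|\mathcal M|+\frac{3N'q^3w}{\kappa\delta}.$$

Finally, $3\kappa/\delta=1/(4b)$ and $1/(\kappa\delta)=108h^2q^4b^3$. ■

### B.3 Proof of Theorem 2

The case $h=0$ is immediate. Let $h\ge1$. By Lemma 3, the last copy receives at most $qb^{h-1}$ arms. The number of probes obeys $m_h\le2q^2+1+h+(h+1)m_{h-1}$. The bounds on $m$ and $\alpha$ follow.

Properties (a) and (c) hold for the base decoder and pass through the recursion. For (b), base predictions have magnitude at most $4p\Lambda$, and every threshold for lifting a random probe is at most $\Lambda$. A probed value is thus at most $4p\Lambda+\Lambda+3\le6p\Lambda$ in magnitude.

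It remains to prove (d). Given the earlier components and its universe, each recursive copy faces an oblivious stream. Write $G=G_{h-1}$. Averaging over $\Omega_j$, both counts in (d) are at most $G\rho N$ for the copy in filter $j$.

For a call flagged by one of the first $j$ stages, put $R_j=\varnothing$. Otherwise put

$$R_j=\Big\{i\in A\setminus(A_1\cup\dots\cup A_j):\max_{t\le t_j}|x_i(t)-\bar x_i(t)|>\tau_j\Big\}.$$

Let $\Phi_j=\mathbb E\sum_{\text{calls}}|R_j|$. All counts are at most $T^2$, so an exceptional event of probability $T^{-3}$ contributes at most $1$. Lemma 2 gives $\Phi_0\le22q^3b^h\Lambda N$.

**Flags.** By Chernoff's bound, a subsampled list is too large with probability at most $e^{-q/6}$. Consider a call that is passed to the copy, and that neither the copy nor an earlier stage flags. Each reported arm is wrong for the copy or belongs to $R_{j-1}\cap\Omega_j$. The set $R_{j-1}$ is independent of $\Omega_j$. So the expected number of calls first flagged at stage $j$ is at most

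$$1+G\rho N+\frac{\rho\Phi_{j-1}+G\rho N}{\rho w_j}.\tag{5}$$

**Heavy calls.** For $t\le t_{j-1}$, let $F(t)$ be the remaining arms on which the probe of learner $j$ would deviate by more than $\tau_j-1$ by time $t$. These sets are independent of $\Omega_j$. Since $\rho w_j\ge q/2$, Chernoff's bound and a union bound over calls and times give, with probability at least $1-T^{-3}$,

$$|F(t)|>4w_j\quad\Longrightarrow\quad|F(t)\cap\Omega_j|\ge\rho|F(t)|/2.$$

In particular this holds at $t_j$, although $t_j$ depends on $\Omega_j$.

Put $F=F(t_j)$ if no stage up to $j$ flags the call, and $F=\varnothing$ otherwise. Arms in $F$ have base error above $\tau_{j-1}+2\alpha'$ at some time up to $t_j$. Also,

$$R_j\subseteq F\setminus A_j,\qquad F\subseteq R_{j-1}.$$

Call a call *heavy* if $|F|>4w_j$. Every arm of $F\cap\Omega_j$ is reported unless it is wrong for the copy. A heavy call has fewer than $\rho w_j<\rho|F|/4$ reports. So at least $\rho|F|/4$ arms are wrong for the copy, which did not flag the call. Consequently

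$$\mathbb E\sum_{\text{heavy calls}}|F|\le4GN+1.\tag{6}$$

**Learning.** Condition on the decoder, the earlier stages and filter $j$. This fixes the sets $F$ and the shortlists of every certificate. In each call that is not heavy, take one mark for each arm of $F$. Let $\Gamma$ be given by Lemma 3 with $w=4w_j$.

There are at most $e^q/2$ possible triples, so the initial weights sum to at most one. At an update, let $f$ be the fraction of weight that is halved. The total weight is multiplied by $1-f/2$. Comparing the total with the weight of $\Gamma$ gives

$$\sum_{\text{updates}}f\le2\big(1+q|\Gamma|+\#\{\text{halvings of }\Gamma\}\big).$$

Each arm of $F$ causes an update with probability $1/n$. Its value of $f$ is the probability that $A_j$ omits it. Take expectations, multiply by $n\le N$, and use (2) and (6):

$$\Phi_j\le\frac{\Phi_{j-1}}{2b}+8GN+O_h(q^8b^3\Lambda Nw_j).$$

Induction on $j$ yields $\Phi_j=O_h(q^9b^{4+h-j}\Lambda N)$.

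Thus $\Phi_h$ and every quantity (5) are $O_h(q^9b^4\Lambda N)$. In an unflagged call, a wrong arm belongs to $R_h$ or is wrong for the last copy. That copy adds at most $GN$ to each count. ■

### B.4 Improving one level

**Lemma 4.** With probability at least $1-1/T$, the following hold on every interval within a block of every level $k>k_0$.

(i) Each slot's measured gain is within $1/2$ of its true gain. The same is true of the measurement it would have produced on each fixed arm.

(ii) The gain of $a^{(k)}$ is at least the gain of every slot, minus $1$.

(iii) The gain of the proposal is within $1$ of the sum of its conditional means.

*Proof.* We have $2^k/\gamma_k=4MW$ and $1/\gamma_k\le4M\sqrt W$. Apply Bernstein's inequality to the estimation errors in (i), to $\langle\pi_t,\hat\mu_t\rangle-\mu_t(a_t^{(k)})$, and to the sampling errors in (iii). After a union bound, all their interval sums are $O(M\sqrt W\ln T)$ in units of loss.

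With high probability, also $|y_t|\le5\sqrt{\ln T}$ throughout, and each block assigns at most $2M\gamma_k2^k+C\ln T$ rounds to its own level. Then $\eta\|\hat\mu_t\|_\infty\le1$, and $\sum\|\hat\mu_t\|_\infty^2=O(M^2W\ln^2T)$ in each block. So (1) is $O(M\sqrt W\ln^2T)$. Divide by $\nu$, taking $C_0$ large. ■

Cumulative gain vectors lie in the span in Lemma 1(i). That lemma and Lemma 4(i) therefore make every call valid in the sense of §4.3, with $x_i$ within $1/4$ of the true cumulative gain. If invalid readings ever leave a rule undefined, the component acts arbitrarily.

**Lemma 5.** Assume the event of Lemma 4. Consider a block of level $k>k_0$ in which no call has a wrong arm, and no arm gains more than $\Theta$ on any subinterval. Over this block, the gain of $a^{(k)}$ is at least that of every arm, minus $\theta$.

*Proof.* Let $g_i$ be the true gain since the block began. While $i$ is listed,

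$$|\hat g_i-g_i|\le E(\alpha+1)\le\Theta.$$

A removed arm has $g_i\le-\Theta$ at removal, so its final gain is at most zero. The gain of $a^{(k)}$ is at least $-1$ by comparison with the reference slot. This settles removed arms.

**The epochs reach the end of the block.** An arm listed in epoch $e$ has $g_i\in[-3\Theta,\Theta]$ at the ends of all earlier epochs. Its final value in each of those calls is thus at most $5\Theta$ in magnitude. If the hidden vector at the end of epoch $e$ were covered by those at the ends of earlier epochs, every listed value would be at most $10p\Theta<\Lambda-1$ in magnitude. By Theorem 2(c), that is impossible at an early halt. Lemma 1(ii) allows at most $q^2=E-1$ early halts.

**Case 1: the block has at most $H$ steps.** By Theorem 2(a), an estimate moves by at most $8p\le\lambda$ in one round. Increments over full or partial steps therefore lie in $[-2\lambda,2\lambda]$. At all times, the regret of Hedge on these increments is at most

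$$4\lambda\sqrt{Hq}=\theta/2.$$

Passing to true gains costs $2(\alpha+1)$ per step for the mixture, $E(\alpha+1)$ for the comparator, and $1$ for sampling. The total, including $\theta/2$, is at most $\theta-1$. So the proposal stays within $\theta-1$ of the reference and of every listed arm. In particular, its measured gain never falls below $-\Theta$. Lemma 4(ii) completes this case.

**Case 2: the block has more than $H$ steps.** Among the first $H$ steps, at least $H-E\ge H/2$ end because an estimate moves by $\lambda$. By Theorem 2(a), some anchor then has a true increment of magnitude at least $\lambda/(2p)-1\ge\lambda/(4p)$.

By Theorem 2(b), the increments of one anchor over these steps sum to at least $-7p\Lambda$. There are at most $Em$ anchors. The positive parts of all anchor increments therefore sum to at least

$$\frac12\Big(\frac{H\lambda}{8p}-7pEm\Lambda\Big).$$

In each step, $a^{(k)}$ gains at least the largest of these positive parts, minus $1$, by Lemma 4(ii). At most $m$ anchors belong to the current epoch, and $\lambda\ge32pm$. Its gain over the first $H$ steps is thus at least

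$$\frac{H\lambda}{16pm}-4pE\Lambda-H\ \ge\ \frac{Z\Theta}{32pm}-4pE\Lambda\ =\ pE\Lambda\ \ge\ \Theta+1.$$

It loses at most $1$ to the reference on the rest of the block. No arm gains more than $\Theta$ over the block. ■

### B.5 Proof of Theorem 1

Call a block *faulty* if one of its own calls has a wrong arm. Call it *clean* if neither it nor a lower level block inside it is faulty. Let $\mathcal F$ count the faulty blocks on the event of Lemma 4, and be zero elsewhere.

**Faults are rare.** Fix a level and an epoch index $e$. Condition on all round assignments, all noises, the randomness of lower levels, and that of copies $1,\dots,e-1$. This fixes the calls to copy $e$, all their potential readings, and whether those readings are valid. None of these depends on the randomness of copy $e$.

Theorem 2(d) therefore applies whenever the stream is valid. Summing over levels and copies, and using $b^4\le16K^\varepsilon$,

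$$\mathbb E\mathcal F\le2k_0EG_hK=O_\varepsilon(q^{12}\Lambda K^{1+\varepsilon}).\tag{7}$$

**Clean blocks have small regret.** Work on the event of Lemma 4. We claim that on a clean block of level $k$, the regret of $a^{(k)}$ against every arm is at most $\theta\nu$. At level $k_0$ this holds because the block has length $\sqrt W\le\nu$.

Once the claim holds at level $j$, Lemma 4(ii) extends it to all higher recommendations on that block, with bound $(\theta+k_0)\nu\le2\theta\nu$.

Now take a subinterval of a clean block of level $k>k_0$. It splits into at most $2k_0$ clean blocks of lower levels and two pieces shorter than $\sqrt W$. No arm gains more than $4k_0\theta+2\le\Theta$ on it. Lemma 5 proves the claim.

**Summing regret.** Fix an optimal schedule with at most $S$ segments. Start from the blocks of level $k$. Repeatedly halve any block above level $k_0$ that is not clean or contains a switch. This takes at most $k_0(S+\mathcal F)$ splits, and every resulting piece costs at most $2\theta\nu$. The total regret of $a^{(k)}$ is therefore at most

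$$2\theta\nu\big(T/2^k+q(S+\mathcal F)\big).\tag{8}$$

In every block, clean or not, each slot loses at most $7p\Lambda\nu$ to its reference. For probes this is Theorem 2(b). For the proposal it follows from its stopping rule.

Rounds are assigned independently of the current slot contents. The expected regret of the policy is hence a convex combination of the expected regrets of the slots, with weights $\gamma_k$, and of $a^{(2k_0)}$. The failure event of Lemma 4 costs at most $1$. Since $M\gamma_kT/2^k=T/(4W)$, (8) gives

$$\mathrm{Regret}_T(S)\le1+Cq^2\Lambda\nu\,\big(T/W+S+\mathbb E\mathcal F\big).$$

The definitions give $\Lambda=O_\varepsilon(q^{23})$ and $\nu=O_\varepsilon(q^6\sqrt W)$. With (7) and the choice of $W$, the right side is $O_\varepsilon(q^{66}\sqrt{(S+K^{1+\varepsilon})T})$. ■

### B.6 Consequences for opinion dynamics

**Proof of Corollary 1.** Shift and rescale the indices into $[0,1]$. The resulting matrix has rank at most $r(r+1)/2+1$, which proves (i).

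For (ii), $\|X_a\|_{\mathrm{op}}\le1$, and each difference $s_{t+1}s_{t+1}^\top-s_ts_t^\top$ has rank at most two. The indices therefore have total variation at most $\sqrt2\mathcal B$ in the supremum norm. Split time into $S$ nearly equal segments, and in each use the arm optimal at its start. This schedule loses $O(\mathcal BT/S)$ to the per round optimum. Apply (i) with $S$ equal to $\lceil(\mathcal B/\Delta)^{2/3}T^{1/3}\rceil$, or $1$ if that is zero. If this exceeds $T$, the bound is trivial. ■

**Proof of Proposition 1.** Take the complete graph on $2K$ nodes with weights $1/(2K)$. Let $z_a=\mathbf e_{2a-1}-\mathbf e_{2a}$, and let arm $a$ add weight $\omega>0$ to that pair. On $\mathbf 1^\perp$ we have $I+L_a=2I+\omega z_az_a^\top$.

For $s=\sqrt K z_i$, arm $i$ has index $K/(1+\omega)$ and every other arm has index $K$. The gap $g=K\omega/(1+\omega)$ can take any value in $(0,1]$.

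Draw $i$ uniformly from $k\ge2$ specified arms and hold it for $\ell$ rounds, with $g=\frac12\sqrt{k/\ell}$. Compare with the observation law in which all indices equal $K$. By Pinsker's and Jensen's inequalities, the expected number of plays of $i$ is at most

$$\frac\ell k+\frac{\ell g}2\sqrt{\frac\ell k}\le\frac{3\ell}4.$$

The expected regret is at least $\sqrt{k\ell}/8$. For (i), take $(k,\ell)=(K,T)$. For (ii), use $S$ independent segments with $(k,\ell)=(2,\lfloor T/S\rfloor)$, extending the last to round $T$. ■

## C LIMITATIONS

The upper and lower bounds differ by $K^{\varepsilon/2}$ and a large power of $d\log T$, so the theorem gives no improvement at practical problem sizes. The policy enumerates exponentially many tables and certificates. It needs $S$, $T$ and an upper bound on the exact rank. Obliviousness is used essentially in the analysis of the filter, and we claim nothing about losses that react to the learner. Finally, the boundary is a worst case statement over pools of size $K$. Known features can make a particular pool easier, especially when $K$ is much larger than the network.
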